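# A Logarithmic Accuracy Limit for Jammed Consensus Networks with Disturbances and Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** How closely can neighboring agents agree when their links are jammed and their dynamics are disturbed? We study integrator agents with disturbances bounded by $\rho$. The agents measure only relative states, and only when a transmission succeeds. The links undergo independent Denial-of-Service (DoS) attacks, subject to common bounds on frequency and duration. Let $b>0$ be the longest admissible outage and $1/\tau_d$ the admissible duty cycle. We prove that, on every connected graph of large diameter $D$, the best worst-case disagreement between neighbors lies between $(1-o(1))\rho b\ln D$ and $(1+\frac{1}{2\tau_d}+o(1))\rho b\ln D$. The lower bound covers all deterministic protocols and uses an attack of vanishing duty cycle. The upper bound comes from an explicit protocol with unconstrained inputs that knows the graph and the attack parameters. For $\rho<1$, a ternary protocol attains the same order under Persistency-of-Communication, given only $\rho$ and a polynomial upper bound on $D$. We also find the growth law for all controllable and observable single-input single-output linear agents with unconstrained inputs.

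## I. Introduction

Cyber-physical systems rely on communication to counteract disturbances. When a jammer interrupts the communication, the disturbances keep acting. For a single control loop, their joint effect is described by the input-to-state stability theory of [2], where Denial-of-Service (DoS) is limited only in frequency and duration.

Senejohnny, Tesi and De Persis [1] brought this attack model to networks whose links fail independently. Starting from the self-triggered ternary controllers of [3], they showed that a Persistency-of-Communication (PoC) condition suffices to bring all neighbors within a prescribed distance $\varepsilon$, whatever the size of the network. Later work removed the frequency constraint by randomization [4] and treated linear agents [5]. The guarantee of [1] concerns undisturbed agents. Scale-free designs exist for disturbed agents with uninterrupted communication [13]. This paper asks what accuracy can be guaranteed, by any protocol, when DoS and disturbances act together.

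Let $\mathcal A(\mathcal G)$ be the smallest ultimate disagreement between neighbors that a deterministic protocol can guarantee for integrator agents, using relative measurements and unconstrained inputs. Our main result is

$$
\rho b\,(\ln D-2\ln\ln D-c_0)\;\le\;\mathcal A(\mathcal G)\;\le\;\rho b\Big[\Big(1+\frac1{2\tau_d}\Big)\ln D+26\Big] \tag{1}
$$

for every connected graph of diameter $D\ge3$. The constant $c_0$ depends only on the DoS parameters. Thus an accuracy independent of the network size is impossible, and the limit is set by the diameter and the longest outage. The two leading coefficients differ by a factor below $3/2$, which tends to one as the duty cycle tends to zero. We do not close this gap for fixed $\tau_d$.

The closest results come from gradient clock synchronization, where logarithmic growth is well known. Fan and Lynch [6] proved a lower bound of order $\log D/\log\log D$ under uncertain message delays. Meier and Thiele [7] adapted it to delay-free but infrequent communication. Lenzen, Locher and Wattenhofer [8] found the tight logarithmic order under uncertain delays; see [9], [10] for refinements. These algorithms are tuned to a bound on the measurement uncertainty, and their guarantees deteriorate as the available correction rate approaches the drift.

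Our results differ in three respects. The lower bound holds with exact measurements, exact clocks, unbounded inputs, and links that are free almost all the time. The leading coefficient is determined up to the factor $1+1/(2\tau_d)$. Finally, the ternary protocol is not tuned to the outage length, and its accuracy needs no margin between input and disturbance beyond $\rho<1$.

Limits of relative feedback are also studied in formation control, for linear controllers in [12] and for general homogeneous controllers on vehicle chains in [11]. Our lower bound combines the indistinguishability arguments of [6], [8] with spatial ramps of disturbance such as those in [11]. Our protocols borrow the max-plus-min averaging of tug-of-war games [14] and the Hölder quotients of [15].

Section II describes the network and Section III the attacks. Section IV contains the main results. Section V discusses them and treats higher-order agents. Section VI evaluates the bounds in an example, and Section VII concludes.

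## II. Disturbed consensus network

### A. System definition

Let $\mathcal G=(\mathcal I,\mathcal E)$ be a finite connected undirected graph, with graph distance $d(\cdot,\cdot)$, diameter $D$ and neighbor sets $\mathcal N_i$. The nodes obey

$$
\dot x^i=u^i+w^i,\qquad |w^i(t)|\le\rho, \tag{2}
$$

where the disturbances $w^i$ are measurable and unknown, and $\rho>0$.

Either end of a link $\{i,j\}$ may attempt a transmission. If the link is not jammed, both ends learn the current value of $x^j-x^i$ and exchange messages prepared from their earlier data. If it is jammed, nothing is delivered. A node has no other access to the state. In particular it cannot measure $x^i$, which would let it reject $w^i$ locally.

A *protocol* is a deterministic rule that selects each node's attempts, messages and locally integrable input from the data that node has collected. Attempts may not accumulate in finite time. Unless stated otherwise, messages and inputs are unconstrained, and the nodes know the time, their identities, the graph and all parameters.

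### B. Self-triggered consensus under disturbances

In [1] the input is $u^i=\sum_{j\in\mathcal N_i}u^{ij}$, with $u^{ij}=-u^{ji}\in\{-1,0,1\}$. This structure cannot reject a fixed disturbance level on all networks. Take a path with an even number $n>2/\rho$ of nodes, and apply $+\rho$ to one half and $-\rho$ to the other. The sum of the states in the first half grows at a rate of at least $\rho n/2-1>0$, while the total sum is constant. The disagreement therefore diverges even without DoS. For this reason we optimize over all protocols.

## III. Network Denial-of-Service

### A. DoS characterization

As in [1], each link $e$ is jammed on a sequence of sets $\{a\}\cup[a,a')$. Let $n_e(\tau,t)$ count those that start in $[\tau,t]$, and let $\Xi_e(\tau,t)$ be the jammed part of $[\tau,t]$. Fix $\eta\ge1$, $\tau_f>0$, $\kappa>0$ and $\tau_d>1$, common to all links.

**Assumption 1 (DoS frequency).** $n_e(\tau,t)\le\eta+(t-\tau)/\tau_f$ for all $e$ and $0\le\tau\le t$.

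**Assumption 2 (DoS duration).** $|\Xi_e(\tau,t)|\le\kappa+(t-\tau)/\tau_d$ for all $e$ and $0\le\tau\le t$.

An attack satisfying both is *admissible*. The longest admissible outage is

$$
b:=\frac{\kappa}{1-1/\tau_d}.
$$

The *accuracy limit* of the network is

$$
\mathcal A(\mathcal G):=\inf_{\text{protocols}}\ \sup\ \limsup_{t\to\infty}\ \max_{\{i,j\}\in\mathcal E}|x^i(t)-x^j(t)|,
$$

where the supremum is over initial states, disturbances and admissible attacks.

Our protocols attempt a transmission on every link at all multiples of a period $\Delta$, called *sampling times*. Set

$$
\alpha:=\frac1{\tau_d}+\frac{\Delta}{\tau_f},\qquad
\Phi:=\frac{\kappa+(\eta+1)\Delta}{1-\alpha},\qquad
h:=\Phi+\Delta,\qquad
\vartheta:=\frac{\Delta+\alpha h}{2}.
$$

The PoC condition of [1] is $\alpha<1$. Under it, $\vartheta\le h$. As $\Delta\to0$, we have $h\to b$ and $\vartheta\to b/(2\tau_d)$.

Let $\pi_e(s)$ be the time of the successful attempt on $e$ nearest to $s$, taking the earlier one in a tie.

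**Proposition 1 (Persistency-of-Communication).** Let $\alpha<1$. For every admissible attack and every link $e$:

(i) Each interval $[t,t+h)$ with $t\ge0$ contains a successful attempt. In particular, $s-h/2\le\pi_e(s)<s+h/2$ for $s\ge h$.

(ii) For each bounded interval $I\subset[h,\infty)$,
$$2\int_I|\pi_e(s)-s|\,ds\le\vartheta|I|+3h^2.$$

Part (i) is essentially [1, Proposition 2]. Both parts are proved in the Appendix.

### B. Example: travelling jamming

A jammer can slow down information while leaving each link almost always free, by moving its outages along with the information.

Fix a shortest path $i_0,\dots,i_D$ between two nodes at distance $D$. Call $\ell(i):=d(i_0,i)$ the *level* of node $i$. Write $(i,t)\preceq(j,T)$ if $t\le T$ and some walk from $i$ to $j$ can be traversed at nondecreasing times in $[t,T]$, each link being free when it is used.

Let $n_0:=\lceil\max\{\tau_d,\tau_f/b\}\rceil$. For odd $N>2n_0$, put

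$$
N':=N+2n_0-1,\qquad v:=\frac{N'}{Nb}.
$$

**Proposition 2 (Speed of information).** There is an admissible attack of period $Nb$ that jams each link for at most $2b$ per period, and under which

$$
(i,t)\preceq(j,T)\quad\Longrightarrow\quad|\ell(i)-\ell(j)|\le v(T-t)+3N'. \tag{3}
$$

*Proof.* For $c\in\mathbb Z$, let *cut* $c$ be the set of links between levels $c-1$ and $c$. Call $k\in\mathbb Z$ *critical* if $2k$ is at distance less than $n_0$ from a multiple of $N$. Since $N$ is odd, exactly $2n_0-1$ residues modulo $N$ are critical. Define two increasing sequences by

$$
c^+(0)=0,\qquad c^-(k)=c^+(k)+\mathbf 1\{k\text{ critical}\},\qquad c^+(k+1)=c^-(k)+1.
$$

Then $c^\pm(k+N)=c^\pm(k)+N'$. During the slot $[mb,(m+1)b)$, jam the cuts $c^+(k)$ with $k\equiv m$ and the cuts $c^-(k)$ with $k\equiv-m$, modulo $N$.

If $k$ is critical, each of its two cuts is jammed once every $N$ slots. Otherwise its single cut is jammed twice per period, in slots at least $n_0$ apart. Hence outages have length $b$, and their starts on any link are at least $\max\{b\tau_d,\tau_f\}$ apart. This gives Assumption 1.

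For an interval meeting $q$ outages, $|\Xi_e(\tau,t)|-(t-\tau)/\tau_d$ is largest when the interval runs from the start of the first to the end of the last. It is then at most
$$qb-\frac{(q-1)b\tau_d+b}{\tau_d}=\kappa,$$
which gives Assumption 2.

Now consider a walk that leaves $i$ at a time $t$ in slot $m$. Choose the least $k\equiv m$ with $c^+(k)>\ell(i)$, so that $c^+(k)\le\ell(i)+N'$. Cut $c^+(k+p)$ is jammed throughout slot $m+p$. By induction on $p$, the walk stays below level $c^+(k+p)$ during that slot. At time $T$ we have $p\le(T-t)/b+1$, and

$$
c^+(k+p)\le\ell(i)+N'+N'\lceil p/N\rceil\le\ell(i)+v(T-t)+3N'.
$$

The cuts $c^-$ give the lower bound on the level in the same way. ∎

## IV. DoS-resilient accuracy

We first prove the lower bound in (1), then the upper bound, and then turn to ternary inputs.

### A. A limit for all protocols

A node cannot detect a disturbance that is common to everything it has heard from.

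**Lemma 1.** Fix a protocol, an initial state, an attack and a pair $(j,T)$. Suppose two disturbances satisfy $\hat w^i(t)-w^i(t)=c(t)$ whenever $(i,t)\preceq(j,T)$. Then the corresponding solutions satisfy
$$\hat x^j(T)-x^j(T)=\int_0^Tc(t)\,dt.$$

*Proof.* Let $\mathcal P=\{(i,t):(i,t)\preceq(j,T)\}$. If $(i,t)\in\mathcal P$, then $(i,s)\in\mathcal P$ for $s\le t$. Also $(k,t)\in\mathcal P$ for each neighbor $k$ whose link to $i$ is free at $t$.

Consider the finitely many transmissions that succeed in either run and have an end in $\mathcal P$. Both of their ends lie in $\mathcal P$. Take one of them, at time $t$, and suppose that the data collected in $\mathcal P$ before $t$ agree in the two runs. Its two ends then make the same attempts, prepare the same messages and have applied the same inputs. Both of their states are shifted by $\int_0^tc$, so the measurement agrees as well. By induction, node $j$ applies the same input up to time $T$ in both runs. ∎

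**Theorem 1 (Lower bound).** There is a constant $c_0$, depending only on $n_0$, such that every connected graph with $D\ge3$ satisfies

$$
\mathcal A(\mathcal G)\ge\rho b\,(\ln D-2\ln\ln D-c_0).
$$

For large $D$, the bound is forced by one periodic attack that does not depend on the protocol and has duty cycle at most $2/\ln D$.

*Proof.* By enlarging $c_0$ we may assume that $D$ is large. Use the attack of Proposition 2, with $N$ the least odd integer not below $\ln D$. Put

$$R(\tau):=v\tau+3N'+1,$$

and define $S>0$ by $R(S)=D/\ln D$. Let $k_1:=\lceil2R(S)\rceil$ and $k_2:=D-k_1$.

Fix a protocol, an initial state and the disturbance up to some time $T_0$, and let $T=T_0+S$. Let $\bar x$ be the state at $T$ if the disturbance vanishes on $[T_0,T]$. We assume $\bar x^{i_D}\ge\bar x^{i_0}$. In the other case, reverse the signs of the disturbances below and apply the argument to $-x$.

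For $k_1\le k\le k_2$, continue the disturbance by

$$
w_k^i(T-\tau)=\rho\,\operatorname{sat}\!\Big(\frac{\ell(i)-k}{R(\tau)}\Big),\qquad0\le\tau\le S, \tag{4}
$$

where $\operatorname{sat}$ is the projection onto $[-1,1]$. Let $x_k$ be the resulting state at time $T$. Let $E$ be the largest disagreement across a link in any of these states.

By (3), $(i,T-\tau)\preceq(i_k,T)$ implies $|\ell(i)-k|\le R(\tau)-1$. At such points the saturation is inactive for both $w_k$ and $w_{k+1}$, so $w^i_{k+1}-w^i_k=-\rho/R(\tau)$. Lemma 1 gives

$$
x_{k+1}^{i_k}=x_k^{i_k}-\Gamma,\qquad\Gamma:=\rho\int_0^S\frac{d\tau}{R(\tau)}.
$$

Consequently,

$$
x_{k+1}^{i_{k+1}}\le x_k^{i_k}-\Gamma+E,\qquad k_1\le k<k_2. \tag{5}
$$

By (3) and the choice of $k_1$, each continuation (4) equals $-\rho$ at the points preceding $(i_0,T)$, and $+\rho$ at those preceding $(i_D,T)$. Lemma 1 therefore gives
$$x_k^{i_0}=\bar x^{i_0}-\rho S,\qquad x_k^{i_D}=\bar x^{i_D}+\rho S.$$

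Follow the path from $i_0$ to $i_{k_1}$ in the state $x_{k_1}$, apply (5) repeatedly, and then follow the path from $i_{k_2}$ to $i_D$ in $x_{k_2}$. This yields

$$
0\le x_{k_2}^{i_D}-x_{k_1}^{i_0}\le DE-(k_2-k_1)\Gamma. \tag{6}
$$

Hence

$$
E\ge\frac{k_2-k_1}{D}\cdot\frac N{N'}\cdot\rho b\,\ln\frac{D}{(3N'+1)\ln D}.
$$

The first two factors are $1-O(1/\ln D)$, and $N'=O(\ln D)$. So one of the continuations produces the claimed disagreement at time $T$. The history up to $T_0$ was arbitrary. Repeating the construction on consecutive intervals of length $S$ gives a single disturbance under which this disagreement recurs forever. ∎

### B. A protocol that approaches the limit

Write $x^i=W^i+U^i$, where $U^i(t)=\int_0^tu^i$ is known to node $i$ and $W^i$ is $\rho$-Lipschitz. For an oriented link $e=(i,j)$, let $Y_e=W^j-W^i$. By exchanging $U^i$ and $U^j$, the two ends obtain $Y_e$ at each successful attempt.

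---

**Max-min protocol**

At each successful attempt, a node forwards all the time-stamped samples it knows. Inputs are initially zero. At each sampling time $T\ge(D+3)h$, node $i$ proceeds as follows.

1. For $0\le r\le D$, let $I_r=[T-(r+\frac32)h,\ T-(r+\frac12)h]$. From the available samples, form
$$m_e(r)=\frac1h\int_{I_r}Y_e(\pi_e(s))\,ds.$$
2. Find the vector $z$ of least Euclidean norm such that $|m_e(D)-(z^l-z^j)|\le\rho h$ for all links $e=(j,l)$. Put $\tilde m_e(r)=m_e(r)-(z^l-z^j)$.
3. For each walk $\gamma=(e_1,\dots,e_D)$ starting at $i$, with repetitions allowed, let
$$L(\gamma)=\sum_{r=1}^D\sum_{k=1}^r\frac{2k-1}{4r^2-1}\,\tilde m_{e_k}(r).$$
4. Set $V^i=-z^i+\max_\gamma L(\gamma)+\min_\gamma L(\gamma)$.
5. On $[T,T+\Delta)$, apply the constant input that makes $U^i(T+\Delta)=V^i$.

---

The required data arrive in time. By Proposition 1(i), $m_e(r)$ is determined by the samples taken before $T-rh$. These reach every node within distance $r$ of an end of $e$ before $T$. This covers the terms in step 3, and it shows that all nodes solve the same problem in step 2.

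That problem is feasible. Indeed, $|Y_e(\pi_e(s))-Y_e(s)|\le\rho h$, so the average of $W$ over $I_D$ satisfies the constraints. The extrema in step 4 can be computed by dynamic programming, since $L$ is additive along the walk.

**Theorem 2 (Upper bound).** Let $\alpha<1$ and let the inputs be unconstrained. For every initial state, every disturbance in (2) and every admissible attack, the max-min protocol guarantees

$$
|x^i(t)-x^j(t)|\le\rho(h+\vartheta)\ln D+26\rho h
$$

for all $\{i,j\}\in\mathcal E$ and $t\ge(D+5)h$.

*Proof.* Fix a sampling time $T\ge(D+3)h$ and an oriented link $e_0=(i,j)$.

*Step 1: reduction to one walk.* Let $(e_1,\dots,e_D)$ be a maximizing walk from $j$. Reverse a minimizing walk from $i$ and call the result $(e_{-D},\dots,e_{-1})$. Then $(e_{-D},\dots,e_D)$ is a walk. Write $a_y(r)=\tilde m_{e_y}(r)$.

The maximum at $i$ is at least $L(e_0,\dots,e_{D-1})$. The minimum at $j$ is at most the value of the walk that follows $e_0,e_{-1},\dots,e_{1-D}$ backwards. Therefore

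$$
m_{e_0}(0)+V^j-V^i\le a_0(0)+\sum_{r=1}^D\sum_{k=1}^r\frac{2k-1}{4r^2-1}\big[a_k-a_{k-1}+a_{-k}-a_{1-k}\big](r). \tag{7}
$$

Define

$$
\lambda_r=\frac1{2r-1}-\frac1{2r+1},\qquad
P_r=\sum_{|y|\le r}a_y(|y|),\qquad
F_r=\sum_{|y|\le r}a_y(r).
$$

Summation by parts shows that the inner sum in (7) equals
$$\frac{a_r(r)+a_{-r}(r)}{2r-1}-\lambda_rF_r.$$
Since $\sum_{q=r}^D\lambda_q+\frac1{2D+1}=\frac1{2r-1}$, inequality (7) becomes

$$
m_{e_0}(0)+V^j-V^i\le\sum_{r=1}^D\lambda_r(P_r-F_r)+\frac{P_D}{2D+1}. \tag{8}
$$

*Step 2: comparison of $P_r$ and $F_r$.* Both quantities estimate the difference between the two ends of the walk $(e_{-r},\dots,e_r)$. The terms in $z$ cancel in $P_r-F_r$.

Write $e_y=(j_y,j_{y+1})$. For $s\in I_r$, set
$$t_y=\pi_{e_y}\big(s+(r-|y|)h\big)\quad(|y|\le r),\qquad t_{-r-1}=t_{r+1}=s.$$
Regrouping the terms by node gives

$$
\sum_{|y|\le r}\big[Y_{e_y}(t_y)-Y_{e_y}(s)\big]=\sum_{y=-r}^{r+1}\big[W^{j_y}(t_{y-1})-W^{j_y}(t_y)\big]. \tag{9}
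$$

By Proposition 1(i), the times $t_y$ increase from $y=-r$ to $y=0$ and decrease from $y=0$ to $y=r$. Moreover, $t_0-t_{\pm r}\le(r+1)h$ and $|t_{\pm r}-s|\le h/2$. So (9) is at most $\rho(2r+3)h$ in absolute value.

We also have $|Y_e(s)-Y_e(\pi_e(s))|\le2\rho|\pi_e(s)-s|$. As $s$ ranges over $I_r$, the point $s+(r-|y|)h$ ranges over $I_{|y|}$. Averaging over $s$ thus gives

$$
|P_r-F_r|\le\rho(2r+3)h+\rho\sum_{|y|\le r}\beta_y(r), \tag{10}
$$

where
$$\beta_y(r):=\frac2h\int_{I_r}|\pi_{e_y}(s)-s|\,ds\le h.$$

*Step 3: summation.* We use

$$
\sum_{r=1}^D\lambda_r\le1,\qquad\sum_{r=1}^D(2r+1)\lambda_r=\sum_{r=1}^D\frac1{r-1/2}\le\ln D+2.
$$

The first term of (10) contributes at most $\rho h(\ln D+4)$ to the sum in (8).

For the second term, fix $y$. By Proposition 1(ii), the sum of $\beta_y(r)-\vartheta$ over any set of consecutive indices $r$ is at most $3h$. Since $\lambda_r$ decreases, Abel summation with $r_y=\max\{1,|y|\}$ gives

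$$
\sum_{r=r_y}^D\lambda_r\big(\beta_y(r)-\vartheta\big)\le3h\lambda_{r_y}.
$$

Now $\sum_y\lambda_{r_y}\le8/3$. So the second term of (10) contributes at most $\rho\vartheta(\ln D+2)+8\rho h$.

The choice of $z$ gives $|F_D|\le(2D+1)\rho h$. Together with (10), this yields $P_D/(2D+1)\le4\rho h$. Using $\vartheta\le h$, we conclude that

$$
m_{e_0}(0)+V^j-V^i\le\rho(h+\vartheta)\ln D+18\rho h. \tag{11}
$$

*Step 4: intersample behavior.* The samples in $m_{e_0}(0)$ are taken in $[T-2h,T)$. Hence $|Y_{e_0}(t)-m_{e_0}(0)|\le8\rho h$ for $t\in[T,T+2\Delta]$.

For $t\ge(D+5)h$, the vector $U(t)$ is a convex combination of the targets $V$ computed at the last two sampling times. Applying (11) to both bounds $x^j(t)-x^i(t)$ as claimed. The opposite orientation gives the absolute value. ∎

Letting $\Delta\to0$ in Theorem 2 proves the upper bound in (1).

### C. Ternary inputs and unknown attack parameters

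The max-min protocol needs $h$, and we have placed no bound on its inputs. The next protocol removes both drawbacks at the cost of a constant factor.

Besides $\Delta$, its parameters are a duty ratio $\mu\in(\rho,1]$, a sensitivity $\varepsilon\ge0$ and an integer $K\ge\max\{D,3\}$. Put $\nu=1/\ln K$ and $\phi(k)=k^{1-\nu}$.

Node $i$ keeps registers $M^{ij}_{k,\sigma}$ for $j\in\mathcal N_i$, $1\le k\le K$ and $\sigma\in\{-1,+1\}$, with arbitrary initial values. Let

$$
M^i_{0,\sigma}=0,\qquad M^i_{k,\sigma}=\max\Big\{0,\ \max_{j\in\mathcal N_i}M^{ij}_{k,\sigma}\Big\}.
$$

The value of a register at a sampling time means its value just before that time's attempts.

---

**Ternary protocol**

At each sampling time $t$, node $i$ proceeds as follows.

1. Compute the scores $q_{k,\sigma}=M^i_{k,\sigma}(t)/\phi(k)$ for $1\le k\le K$, and their maximum $q^*$.
2. Among the pairs $(k,\sigma)$ with $q_{k,\sigma}\ge(1-\nu/2)q^*$, select one with the smallest $k$.
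3. If $q^*\ge\varepsilon$, apply $u^i=\sigma$ on $[t,t+\mu\Delta)$. At all other times in $[t,t+\Delta)$, apply $u^i=0$.
4. For each neighbor $j$ heard at time $t$, and all $k,\sigma$, set
$$M^{ij}_{k,\sigma}\leftarrow\sigma\big(x^j(t)-x^i(t)\big)+M^j_{k-1,\sigma}(t).$$

---

The protocol uses no identities, and a message holds at most $2K$ numbers. The registers estimate

$$
Z^i_{k,\sigma}:=\max_{l:\,d(i,l)\le k}\sigma(x^l-x^i).
$$

**Lemma 2.** If $\alpha<1$ and the attack is admissible, then $|M^i_{k,\sigma}(t)-Z^i_{k,\sigma}(t)|\le4\mu hk$ at all sampling times $t\ge kh$.

*Proof.* The claim is trivial for $k=0$. For $k\ge1$,

$$
Z^i_{k,\sigma}=\max\Big\{0,\ \max_{j\in\mathcal N_i}\big[\sigma(x^j-x^i)+Z^j_{k-1,\sigma}\big]\Big\}.
$$

Each node moves by at most $2\mu\Delta$ per period. The bracket is a maximum of differences $\sigma(x^l-x^i)$, so it changes by at most $4\mu\Delta$ per period.

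By Proposition 1(i), $M^{ij}_{k,\sigma}$ was last written at some $t'\in[t-h,t)$. By induction, it then differed from the bracket by at most $4\mu h(k-1)$. The bracket has since changed by at most $4\mu h$. ∎

**Theorem 3 (Ternary coordination).** Let $\rho<\mu\le1$, $\alpha<1$ and $K\ge\max\{D,3\}$. Define

$$
Q(t):=\max_{i\ne j}\frac{x^j(t)-x^i(t)}{\phi(d(i,j))},
$$

which bounds the disagreement across every link. For every initial state, every disturbance in (2) and every admissible attack, the ternary protocol guarantees

$$
Q(t)\le\varepsilon+76\,\mu h\ln K
\quad\text{for}\quad
t\ge(K+2)h+\frac{D\,[Q(0)+4\mu(K+1)h]}{2(\mu-\rho)}.
$$

*Proof.* Put $\omega=17\mu h$ and $Q_0=\varepsilon+4\omega/\nu$. Consider a sampling time $t\ge Kh$ at which $Q:=Q(t)\ge Q_0$. Call a pair $(i,j)$ at distance $p\ge1$ *tight* if

$$
x^j-x^i\ge Q\phi(p)-6\mu\Delta .
$$

We claim that node $i$ then applies $+1$.

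Since $k/\phi(k)\le K^\nu<11/4$, Lemma 2 shows that each score of node $i$ is within $11\mu h$ of $Z^i_{k,\sigma}/\phi(k)$. Using $\phi\ge1$ and $\Delta\le h$, we obtain

$$
Q-\omega\le q_{p,+1}\le q^*\le Q+\omega. \tag{12}
$$

Now let $1\le k\le p$ and $d(i,l)\le k$. Since $\phi$ is increasing and concave,

$$
x^i-x^l\le Q\big[\phi(p+k)-\phi(p)\big]+6\mu\Delta\le Q\big[\phi(2k)-\phi(k)\big]+6\mu\Delta.
$$

Moreover, $\phi(2k)-\phi(k)=(2^{1-\nu}-1)\phi(k)\le(1-\nu)\phi(k)$. Hence

$$
q_{k,-1}\le(1-\nu)Q+\omega,\qquad k\le p. \tag{13}
$$

Because $\nu Q\ge4\omega$, we have

$$
Q-\omega\ge(1-\tfrac\nu2)(Q+\omega),\qquad(1-\nu)Q+\omega<(1-\tfrac\nu2)(Q-\omega).
$$

By (12) and (13), the pair $(p,+1)$ passes the test in step 2, and no pair $(k,-1)$ with $k\le p$ does. Also $q^*\ge Q-\omega\ge\varepsilon$. This proves the claim. By symmetry, node $j$ applies $-1$.

Over the next period, the difference of a tight pair therefore falls by at least $2(\mu-\rho)\Delta$. The difference of any other pair grows by at most $4\mu\Delta$, and so ends below $Q\phi(p)-2\mu\Delta$. Since $\phi(p)\le D$,

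$$
Q(t+\Delta)\le Q(t)-\frac{2(\mu-\rho)\Delta}{D}.
$$

At the first sampling time not before $Kh$, we have $Q\le Q(0)+4\mu(K+1)h$. Thus $Q$ falls below $Q_0$ by the stated time.

Within any period, $Q$ grows by at most $4\mu\Delta$. From then on it is at most $Q_0+4\mu\Delta$ at sampling times, and at most $Q_0+8\mu\Delta\le\varepsilon+76\mu h\ln K$ at all times. ∎

Take $\mu=\min\{2\rho,1\}$, $\varepsilon=0$ and $K$ polynomial in $D$, with $\Delta$ small enough that $h\le2b$. Theorem 3 then gives accuracy $O(\rho b\ln D)$ uniformly in $\rho<1$, which is the optimal order by Theorem 1. For $\rho>1$, no ternary protocol can keep the disagreement bounded, since opposite disturbances separate two neighbors.

## V. Discussion and extensions

### A. The role of the DoS parameters

In [1], consensus depends on $\tau_d$ and $\tau_f$, while $\kappa$ enters only the convergence time. With disturbances, $\kappa$ becomes the decisive parameter. Lowering the admissible duty cycle or frequency never brings the coefficient of $\rho\ln D$ below $\kappa$.

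The independence of the link failures is also essential. Suppose that all links share one DoS signal. Let $\Phi'$ be the value of $\Phi$ with $\Delta$ replaced by $\Delta'=(D+2)\Delta$. For small $\Delta$, inequality (14) in the Appendix shows that DoS-free intervals of length $\Delta'$ recur within time $\Phi'+O(\Delta')$.

Each such interval allows the nodes to measure all links at one instant, share the results and realign. The disagreement is then at most $2\rho(\Phi'+O(\Delta'))$, which tends to $2\rho b$ as $\Delta\to0$. Under simultaneous jamming, the accuracy limit is therefore at most $2\rho b$ on every graph.

### B. Higher-order node dynamics

Higher-order agents are the main extension proposed in [1]. Replace (2) by

$$
\dot x^i=Ax^i+B(u^i+w^i),\qquad y^i=Cx^i,\qquad|w^i|\le\rho,
$$

where $u^i$, $w^i$ and $y^i$ are scalar. A successful transmission now reveals the vector $x^j-x^i$. Define $\mathcal A(\mathcal G)$ in terms of $|y^i-y^j|$.

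Let $\sigma_A$ be the largest real part of an eigenvalue of $A$. If $\sigma_A=0$, let $p$ be the size of the largest Jordan block on the imaginary axis.

**Theorem 4 (Growth laws).** Let $(A,B)$ be controllable, let $(C,A)$ be observable, and let the inputs be unconstrained. As $D\to\infty$,

$$
\frac{\mathcal A(\mathcal G)}{\rho}=
\begin{cases}
\Theta(1),&\sigma_A<0,\\
\Theta(\ln D),&\sigma_A=0,\ p=1,\\
\Theta(D^{p-1}),&\sigma_A=0,\ p\ge2,\\
\exp(\Theta(D)),&\sigma_A>0.
\end{cases}
$$

The constants depend only on $(A,B,C)$ and the DoS parameters.

*Proof. Lower bounds.* Let $g(\tau)=Ce^{A\tau}B$. A common disturbance shifts the states by a common vector. So the proof of Lemma 1 applies, with output shift $\int_0^Tg(T-t)c(t)\,dt$.

Repeat the proof of Theorem 1 for the outputs, with $N=2n_0+1$ and $R(S)=D/8$, and multiply (4) by $\operatorname{sign}g(\tau)$. For large $D$, inequality (6) gives

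$$
\mathcal A(\mathcal G)\ge\frac\rho3\int_0^S\frac{|g(\tau)|}{R(\tau)}\,d\tau,\qquad S=\Theta(D).
$$

By observability, $\xi\mapsto\int_0^1|Ce^{As}\xi|\,ds$ is a norm. By controllability and the identities $e^{Ar}A^kB=A^ke^{Ar}B$, the norm $\|e^{Ar}B\|$ is at least a constant multiple of $\|e^{Ar}\|$. Thus $\int_r^{r+1}|g|\ge c\|e^{Ar}\|$, and

$$
\mathcal A(\mathcal G)\ge c'\rho\sum_{1\le r\le S-1}\frac{\|e^{Ar}\|}{r},
$$

with $c,c'>0$. We always have $\|e^{Ar}\|\ge e^{\sigma_Ar}$, and $\|e^{Ar}\|=\Theta(r^{p-1})$ when $\sigma_A=0$. All four lower bounds follow.

*Upper bounds.* If $\sigma_A<0$, take $u=0$. Otherwise fix $\Delta$ with $\alpha<1$. Let $U^i$ be the zero-state response to $u^i$, which node $i$ knows. At a sampling time $T$, put

$$
W^i(t)=e^{A(T+\Delta-t)}\big(x^i(t)-U^i(t)\big).
$$

The differences $W^j-W^i$ at successful attempts can be computed from the relayed samples. Since $\dot W^i=e^{A(T+\Delta-t)}Bw^i$, each coordinate of $W^i$ is $\rho_r$-Lipschitz on $[T-(r+2)h,\,T+\Delta]$, where

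$$
\rho_r:=\rho\max_{0\le\tau\le(r+3)h}\|e^{A\tau}B\|.
$$

Apply steps 1–4 of the max-min protocol to each coordinate, with tolerance $\rho_Dh$ in step 2. Then steer $U^i(T+\Delta)$ to $V^i$ with the minimum-energy input.

Inequality (8) is unchanged, and (10) holds with $\rho_r$ in place of $\rho$. Since $x^i(T+\Delta)=W^i(T+\Delta)+V^i$, the relative state $\xi=x^j-x^i$ of any link satisfies

$$
\|\xi(T+\Delta)\|=O\Big(\rho_D+\sum_{r=1}^D\frac{\rho_r}{r}\Big).
$$

On $[T,T+\Delta]$, the input $u^i$ is a fixed linear function of $V^i-e^{A\Delta}U^i(T)$. The difference of these vectors across a link is $\xi(T+\Delta)-e^{A\Delta}\xi(T)+O(\rho)$. So, after the first period, a bound of the same order holds between sampling times. Substituting the growth of $\|e^{A\tau}\|$ completes the proof. ∎

For example, consider double-integrator vehicles with force disturbances, whose relative states are available only over the jammed links. Their optimal worst-case spacing error is of order $D$ on every topology.

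## VI. A numerical example

We evaluate the bounds for integrators with $\kappa=0.9$ s, $\tau_d=10$, $\tau_f=10$ s and $\eta=1$. Here $b=1$ s. By (1), the asymptotic coefficient of $\rho\ln D$ lies between $1$ s and $1.05$ s.

With $\Delta=0.01$ s, one finds $\alpha=0.101$, $h\approx1.033$ s and $\vartheta\approx0.057$ s. The max-min protocol then has a coefficient of about $1.09$ s. No increase in transmission rate or computation can lower this by more than $9\%$.

Now reduce the admissible duty cycle from $10\%$ to $0.1\%$, keeping $b=1$ s. The optimal coefficient then lies between $1$ s and $1.0005$ s, so a hundredfold reduction in jamming time improves it by at most $5\%$. These figures describe large diameters. The additive terms have not been optimized and dominate at moderate $D$.

## VII. Concluding remarks

For disturbed integrators that rely on relative measurements, independent jamming of the links forces a disagreement between neighbors of order $\rho b\ln D$. With unconstrained inputs, we determined the leading coefficient up to the factor $1+1/(2\tau_d)$ on all graphs. For $\rho<1$, ternary inputs attain the same order without knowledge of the outage lengths. For controllable and observable single-input single-output agents, an accuracy independent of the diameter is possible exactly when the agents are asymptotically stable.

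The exact coefficient for a fixed duty cycle remains open, as does the best coefficient attainable with ternary inputs.

## Appendix

*Proof of Proposition 1.* Following [1], extend each DoS interval of link $e$ to the right by $\Delta$, and call the union $\bar\Xi$. Within $[\tau,t]$, the extensions add at most $\Delta$ for each interval that starts there, and at most $\Delta$ for all earlier intervals together. Assumptions 1 and 2 then give

$$
|\bar\Xi\cap[\tau,t]|\le(1-\alpha)\Phi+\alpha(t-\tau). \tag{14}
$$

A failed attempt at time $s$ implies $[s,s+\Delta)\subset\bar\Xi$. By (14), a run of $q$ consecutive failures satisfies $q\Delta\le\Phi$. Hence the first success occurs by time $\Phi$, and consecutive successes are at most $h$ apart. This proves (i).

For (ii), cover $I$ by consecutive gaps between successes, of total length at most $|I|+2h$. On a gap of length $a\le h$,

$$
2\int|\pi_e(s)-s|\,ds=\frac{a^2}2\le\frac{\Delta a}2+\frac{h(a-\Delta)}2,
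$$

and a part of the gap of length at least $a-\Delta$ lies in $\bar\Xi$. Summing over the gaps and applying (14), we obtain

$$
2\int_I|\pi_e(s)-s|\,ds\le\vartheta(|I|+2h)+\frac{h\Phi}2\le\vartheta|I|+3h^2.\qquad∎
$$
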